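# On the transient growth of Nesterov's accelerated method for nonsmooth strongly convex optimization problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The iterates of a momentum method can travel far from the minimizer before they converge. For Nesterov's method, the published bounds determine the worst-case peak only within a factor of about 3.3, and they require a smooth unconstrained problem. In this paper, we allow constraints and nonsmooth regularizers, every momentum parameter in $(0,1)$, every stepsize up to $1/L$, and every time horizon. We prove that the worst-case peak is at most $\sqrt{8/5}$ times that of a scalar quadratic. The two peaks are equal if the smooth term is quadratic, if the nonsmooth term is absent, or if the stepsize is at most $1/(4L)$. Equality fails in general: for the conventional parameters, one linear inequality constraint raises the worst-case peak by an asymptotic factor of at least $\sqrt{7/6}$.**

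*Index Terms*— **Composite optimization, Lyapunov functions, Nesterov's accelerated method, Proximal algorithms, Transient growth.**

## I. Introduction

Nesterov's accelerated method [1] and its proximal form [2] are standard tools for regularized regression, imaging, and constrained optimal control. Momentum improves their rate of convergence, but it also lets the error grow before it decays [3], [4]. When a solver has to stop after a limited number of iterations, the height of this peak can matter as much as the rate.

In this paper, we study the peak for objectives that are the sum of a smooth strongly convex function and an arbitrary closed convex function. We compute its worst-case value exactly for three families of problems. One of them contains all strongly convex quadratic programs and LASSO problems. For the remaining problems we prove an upper bound that is within $27\%$ of the true value. We also show that a nonquadratic objective and a constraint can together produce a larger peak than either can produce alone.

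The closest earlier work is by Samuelson, Mohammadi, and Jovanović [5]. For smooth problems with condition number $\kappa$, they placed the peak between about $\sqrt{2\kappa}/\mathrm e$ and $\sqrt{5\kappa}$. The journal version [6] lowers the upper bound to about $\sqrt{3\kappa}$ and gives bounds for other parameters. Both papers use quadratic constraints and Lyapunov functions [7], [8], and both leave nonsmooth problems open. For a fixed horizon and fixed parameters, worst-case errors can be computed by semidefinite programming [9]–[11]. The computations in [10] already indicate that constraints can worsen the objective error of fast gradient methods. More recently, the exact asymptotic rate on smooth problems was found in [12], and linear convergence of the proximal method for every momentum parameter was proved in [13]. For a different algorithm, the information-theoretic exact method, a nonsmooth term need not worsen the distance guarantee [14].

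Section II defines the quantities of interest and Section III states the results. Section IV constructs the examples behind the lower bounds, and Section V derives the upper bounds. Section VI lists open questions. The technical proofs are in the Appendix.

## II. Motivation and background

We consider the composite problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; f(x)+g(x). \tag{1}$$

Here $f$ belongs to the set $\mathcal F_m^L$ of $m$-strongly convex functions with $L$-Lipschitz gradient, $0<m<L$, and $g\colon\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, closed, and convex. We write $x^\star$ for the minimizer and $\kappa:=L/m$. The proximal form of Nesterov's method is

$$y^t=x^{t+1}+\beta(x^{t+1}-x^t),\qquad x^{t+2}=\operatorname{prox}_{\alpha g}\big(y^t-\alpha\nabla f(y^t)\big), \tag{2}$$

where $\operatorname{prox}_{\alpha g}(v)$ minimizes $\alpha g(x)+\frac12\|x-v\|^2$. Throughout, $0<\alpha<1/m$ and $0<\beta<1$. The conventional parameters are

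$$\alpha=\frac1L,\qquad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{3}$$

For a horizon $T\in\{1,2,\dots,\infty\}$, we measure transient growth by

$$J_{\rm c}(T):=\sup\frac{\|x^t-x^\star\|}{\sqrt{\|x^0-x^\star\|^2+\|x^1-x^\star\|^2}}. \tag{4}$$

The supremum is over all dimensions, all problems (1), all initial pairs $(x^0,x^1)\ne(x^\star,x^\star)$, and all $t\le T$. We write $J_{\rm q}(T)$ when $f$ is restricted to be quadratic while $g$ remains arbitrary, and $J_{\rm s}(T)$ when $g=0$ while $f$ remains arbitrary. The argument is omitted when $T=\infty$.

The quantity studied in [5] is $J_{\rm s}$. For parameters (3), the sharpened form [6, Theorem 4] of [5, Theorem 1] reads

$$\frac{\sqrt2\,(\sqrt\kappa-1)^2}{\mathrm e\sqrt\kappa}\;\le\;J_{\rm s}\;\le\;\sqrt{3\kappa+\frac{4\kappa}{\kappa-1}}. \tag{5}$$

Our benchmark is the scalar problem $f(x)=mx^2/2$, $g=0$. Let $r:=1-\alpha m$ and

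$$h_0=0,\qquad h_1=1,\qquad h_{t+2}=r\big((1+\beta)h_{t+1}-\beta h_t\big). \tag{6}$$

On this problem $x^t=h_tx^1-r\beta h_{t-1}x^0$, so its transient growth is

$$H(T):=\sup_{1\le t\le T}\sqrt{h_t^2+r^2\beta^2h_{t-1}^2}. \tag{7}$$

With $h_\star:=\sup_t|h_t|$, we have $H\le\sqrt2\,h_\star$.

*Notation:* The Euclidean norm is $\|\cdot\|$, the subdifferential is $\partial$, and $\omega^*$ is the convex conjugate of $\omega$. A function is $c$-smooth if its gradient is $c$-Lipschitz. We use the standard fact that the conjugate of a convex $c$-smooth function is $(1/c)$-strongly convex.

## III. Main result

**Theorem 1:** Let $\alpha\le1/L$. For every $\beta\in(0,1)$ and every horizon $T$,

$$J_{\rm q}(T)=J_{\rm s}(T)=H(T)\qquad\text{and}\qquad H(T)\le J_{\rm c}(T)\le\sqrt{8/5}\;H(T).$$

If $\alpha\le1/(4L)$, then $J_{\rm c}(T)=H(T)$.

The next theorem shows that some restriction on the stepsize is needed for the equalities $J_{\rm c}=H$ and $J_{\rm s}=H$.

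**Theorem 2:**

(a) If $\alpha=1/L$, then $J_{\rm c}\ge\sqrt{7/3}\,(r+r\beta-1)\,h_\star$.

(b) If $\kappa\to\infty$, $\beta\to1$, and $\alpha L\to\theta\in(2/3,1]$, then $\liminf J_{\rm c}/H>1$.

(c) If $\kappa\to\infty$, $\beta\to1$, and $\alpha L\to\theta\in(6/5,4/3]$, then
$$\liminf J_{\rm s}/H\ge\sqrt{(5\theta^2-6\theta+2)/2}>1.$$

In particular, part (a) gives $\liminf_{\kappa\to\infty}J_{\rm c}/H\ge\sqrt{7/6}$ for the conventional parameters. For these parameters all bounds are explicit in $\kappa$.

**Corollary 1:** For parameters (3) and $\rho:=1-1/\sqrt\kappa$,

$$J_{\rm q}=J_{\rm s}=\max_{t\in\{1,2,\dots\}}\rho^{t-1}\sqrt{t^2+(t-1)^2\rho^2}\;\le\;1+\frac{\sqrt{2\kappa}}{\mathrm e}$$

and

$$\sqrt{\frac73}\;\frac{\sqrt\kappa-2}{\mathrm e}\;\le\;J_{\rm c}\;\le\;\sqrt{\frac85}\left(1+\frac{\sqrt{2\kappa}}{\mathrm e}\right).$$

*Proof:* See Appendix A. ∎

The upper bound on $J_{\rm c}$ is smaller than the upper bound in (5) for every $\kappa$, although it covers a larger class of problems. As $\kappa\to\infty$, the ratio of the two bounds on $J_{\rm c}$ tends to $\sqrt{48/35}\approx1.17$. Table I compares the leading constants.

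| Result | Problems | Lower | Upper |
|---|---|---|---|
| [5] | $g=0$ | 0.520 | 2.236 |
| [6] | $g=0$ | 0.520 | 1.732 |
| Corollary 1 | $f$ quadratic, or $g=0$ | 0.520 | 0.520 |
| Corollary 1 | all $f$ and $g$ | 0.562 | 0.658 |

TABLE I: Coefficient of $\sqrt\kappa$ in the bounds on transient growth for parameters (3), rounded to three decimals.

Theorem 1 concerns the largest error up to time $T$, and it has no counterpart for individual late iterations. For parameters (3), the squared error on nonquadratic smooth problems can decay with factor $1-4/(3\sqrt\kappa)+o(\kappa^{-1/2})$ [12, Corollary 4.3]. This is slower than the factor $\rho^2$ of the benchmark.

Theorem 2(c) applies, with $\theta=4/3$, to the tuning that is fastest on quadratics,

$$\alpha=\frac4{3L+m},\qquad\beta=\frac{\sqrt{3\kappa+1}-2}{\sqrt{3\kappa+1}+2}.$$

On unconstrained quadratics, its worst-case peak is $H\sim\sqrt{3\kappa/2}/\mathrm e$ [6, Theorem 1], which is below the value $\sqrt{2\kappa}/\mathrm e$ for (3). Over $\mathcal F_m^L$, its peak is asymptotically at least $\sqrt{13\kappa/6}/\mathrm e$, so the order of the two tunings is reversed.

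## IV. Lower bounds: Piecewise quadratic problems

The benchmark belongs to all three classes, so $H(T)$ is a lower bound on $J_{\rm c}(T)$, $J_{\rm q}(T)$, and $J_{\rm s}(T)$. To exceed it, we use the first step to generate a large velocity. The iterates then move inside a cone on which the problem coincides with $\frac m2\|x\|^2$.

**Lemma 1:** Suppose that $g\ge0$, and that $g(x)=0$ and $\nabla f(x)=mx$ on a closed convex cone $\mathcal K$. If $x^2-\tau x^1\in\mathcal K$ for all $\tau\in[0,r\beta]$, then some iterate equals

$$h_\star\,(x^2-\tau_\star x^1),\qquad\text{where}\quad r+r\beta-1\le\tau_\star\le r\beta.$$

*Proof:* See Appendix B. ∎

Take $s,c>0$ with $s^2+c^2=1$, and let $\nu:=(-s,c)$. For $x=(x_1,x_2)\in\mathbb R^2$, define

$$f(x)=\frac m2\|x\|^2+\frac{L-m}2\big(\max\{0,\nu^Tx\}\big)^2,\qquad g(x)=\begin{cases}0,&x_2\le0,\\ \infty,&x_2>0.\end{cases} \tag{8}$$

Then $f\in\mathcal F_m^L$, $x^\star=0$, and the quadrant $\mathcal K=\{x_1\ge0\ge x_2\}$ satisfies the assumptions of Lemma 1 on $f$ and $g$. The example exploits the known fact that a composition of two projections need not be firmly nonexpansive; see [15] for the sharp geometry of such compositions.

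To prove Theorem 2(a), let $\alpha=1/L$, $s^2=1/3$, and

$$x^0=-\tfrac23(c,s),\qquad x^1=\tfrac13(c,7s),\qquad \|x^0\|^2+\|x^1\|^2=\tfrac73.$$

Since $\nu^Ty^0=2(1+\beta)sc>0$, the gradient step maps $y^0$ to $r(I-\nu\nu^T)y^0=r(1+5\beta/3)(c,s)$. The projection then gives $x^2=r(1+5\beta/3)(c,0)$. For $\tau\in[0,r\beta]$, the point $x^2-\tau x^1$ lies in $\mathcal K$. Its inner product with the unit vector $(c,-s)$ is

$$\tfrac23r+\tfrac{10}9r\beta+\tfrac59\tau\;\ge\;\tfrac73\tau.$$

Lemma 1 yields $J_{\rm c}\ge\sqrt{7/3}\,\tau_\star h_\star$, which proves part (a). Parts (b) and (c) are proved in Appendix C.

## V. Upper bounds: Time-varying Lyapunov functions

In this section $\alpha\le1/L$. We translate $x^\star$ to the origin, move the linear function $\nabla f(0)^Tx$ from $f$ to $g$, and subtract constants. These operations preserve the errors of (2) and the three problem classes. We may therefore assume that $f$ and $g$ are nonnegative and vanish at the origin.

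The first lemma describes one step through a family of convex potentials. Its inequality combines familiar ideas. The general case is the proximal gradient inequality of [2]. A gradient step is itself a proximal step, by Moreau's theory [16]. For quadratic $f$, a forward-backward step is a proximal step in another metric [17]. What we need in addition is the dependence on a parameter $\gamma$, which lets us use only part of the strong convexity.

**Lemma 2:** There are a symmetric matrix $0\preceq M\preceq I$, a number $\varepsilon\in[0,1]$, and convex functions $\phi_\gamma\colon\mathbb R^n\to[0,\infty]$ for $\gamma\in[r,1]$, with $\phi_\gamma(0)=0$, that have the following properties. Here $\langle u,v\rangle:=u^TMv$ and $|u|^2:=\langle u,u\rangle$.

(i) If $x=\operatorname{prox}_{\alpha g}(y-\alpha\nabla f(y))$ and $u=\gamma y-x$, then for all $z$,
$$2\phi_\gamma(x)\le2\phi_\gamma(z)+2\langle u,x-z\rangle+\varepsilon|u|^2.$$

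(ii) For every $z$, the ratio $\phi_\gamma(z)/\gamma$ is nondecreasing in $\gamma$.

(iii) For every $z$, $\|z\|^2\le|z|^2+2\phi_\gamma(z)$.

One can always take $M=I$ and $\varepsilon=\alpha L$. If $f$ is quadratic or $g=0$, there is also a choice with $\varepsilon=0$.

*Proof:* See Appendix D. ∎

Because $H(1)=1$ and $H(T)$ is nondecreasing, it suffices to bound $\|x^T\|$ for a fixed finite $T\ge2$. Starting from $(a_T,b_T):=(1,0)$, define for $k=T,\dots,2$

$$\gamma_k:=\max\Big\{r,\frac{b_k}{\beta a_k}\Big\},\qquad a_{k-1}:=\gamma_k(1+\beta)a_k-b_k,\qquad b_{k-1}:=\gamma_k\beta a_k. \tag{9}$$

With $\gamma_k=r$, this is the adjoint of the benchmark recursion. The maximum keeps $b_k/a_k$ in $[0,\beta]$, which allows us to treat long horizons and oscillatory responses. We change variables to

$$X_k:=a_kx^k,\qquad \xi_k:=a_kx^k-b_kx^{k-1}\qquad(1\le k\le T).$$

For $2\le k\le T$, we also set

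$$U_k:=a_k(\gamma_ky^{k-2}-x^k),\qquad \Phi_k:=a_k^2\phi_{\gamma_k}(x^k),\qquad \sigma_k:=b_k/a_{k-1}.$$

**Lemma 3:** We have $a_k>0$ and $0\le b_k\le\beta a_k$ for all $k$, and $a_1^2+b_1^2\le H(T)^2$. For $k\ge2$, we have $0\le\sigma_k\le b_{k-1}/a_{k-1}\le1$ and

$$X_k=\sigma_kX_{k-1}+\xi_k,\qquad \xi_k=\xi_{k-1}-U_k, \tag{10a}$$

$$2\Phi_k\le2\langle U_k,X_k\rangle+\varepsilon|U_k|^2. \tag{10b}$$

For $k\ge3$, we also have

$$2\Phi_k\le2\Phi_{k-1}+2\langle U_k,\xi_k\rangle+\varepsilon|U_k|^2. \tag{10c}$$

*Proof:* See Appendix E. ∎

System (10a) is a double integrator whose position is contracted by $\sigma_k$ at each step. Its energy is $E_k:=|\xi_k|^2+2\Phi_k$. Since $a_T=1$ and $\xi_T=x^T$, Lemma 2(iii) gives

$$\|x^T\|^2\le E_T. \tag{11}$$

We measure the deviation from straight-line motion by $O_k:=X_k/\ell_k-\xi_k$, where

$$\ell_1:=\frac{a_1^2}{a_1^2+b_1^2},\qquad \ell_k:=1+\sigma_k\ell_{k-1}.$$

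This choice of $\ell_1$ has two consequences. First,

$$\sigma_2\ell_1\le\frac{a_1b_1}{a_1^2+b_1^2}\le\frac12. \tag{12}$$

Second, $O_1=(b_1/a_1)(b_1x^1+a_1x^0)$, and hence

$$\begin{aligned}V_1:=|\xi_1|^2+|O_1|^2&\le\|a_1x^1-b_1x^0\|^2+\|b_1x^1+a_1x^0\|^2\\&=(a_1^2+b_1^2)\big(\|x^0\|^2+\|x^1\|^2\big)\le H(T)^2\big(\|x^0\|^2+\|x^1\|^2\big).\end{aligned} \tag{13}$$

The quantity $V_1$ contains no function value. This is essential, because $g(x^1)$ cannot be bounded in terms of the initial error. Our Lyapunov function therefore introduces the potential gradually. Let

$$\lambda_k:=1-1/\ell_k\in[0,1),\qquad\delta_1:=1,\qquad\delta_k:=\lambda_k\delta_{k-1}\qquad(k\ge2),$$

and define

$$V_k:=|\xi_k|^2+2(1-\delta_k)\Phi_k+\tfrac34\delta_k|O_k|^2\qquad(k\ge2). \tag{14}$$

**Lemma 4:** If $\varepsilon\le1/4$, then $E_T=V_T\le V_{T-1}\le\dots\le V_1$.

*Proof:* See Appendix F. ∎

For larger $\varepsilon$, we use the energy itself, together with a finer estimate of the first step.

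**Lemma 5:** For the potentials with $M=I$ and $\varepsilon=\alpha L$ constructed in Appendix D, $E_T\le E_2\le\frac85V_1$.

*Proof:* See Appendix G. ∎

If $f$ is quadratic, if $g=0$, or if $\alpha\le1/(4L)$, then Lemma 2 provides $\varepsilon\le1/4$. In these cases (11), Lemma 4, and (13) bound the ratio in (4) by $H(T)$. In all cases (11), Lemma 5, and (13) bound it by $\sqrt{8/5}\,H(T)$. Together with the lower bound $H(T)$ from Section IV, this proves Theorem 1.

## VI. Concluding remarks

A scalar quadratic determines the worst-case transient growth of Nesterov's method for quadratic objectives with an arbitrary convex regularizer, for smooth objectives, and for all composite problems with short steps. With the full stepsize, general composite problems can be strictly worse, but by a factor of at most $\sqrt{8/5}$.

We have not determined $J_{\rm c}$ exactly for $1/4<\alpha L\le1$. The largest bound on $\alpha L$ under which $J_{\rm c}=H$ always holds lies in $[1/4,2/3]$, and the corresponding threshold for $J_{\rm s}$ lies in $[1,6/5]$. Finding these thresholds, and closing the gap in the last row of Table I, are open problems.

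## Appendix

### A. Proof of Corollary 1

For parameters (3), $r(1+\beta)=2\rho$ and $r\beta=\rho^2$. Thus $h_t=t\rho^{t-1}$, which gives the formula for $H$. Since

$$(t-1)\rho^{t-1}\le(t-1)\mathrm e^{-(t-1)/\sqrt\kappa}\le\sqrt\kappa/\mathrm e,$$

we have $h_t\le1+\sqrt\kappa/\mathrm e$ and $r\beta h_{t-1}\le\sqrt\kappa/\mathrm e$. The triangle inequality yields $H\le1+\sqrt{2\kappa}/\mathrm e$. Theorem 1 now gives the equalities and the upper bounds.

Let $t=\lfloor\sqrt\kappa\rfloor$. The function $u\mapsto tu(1-u)^{t-1}$ increases on $[1/(t+1),1/t]$, and this interval contains $1/\sqrt\kappa$. Hence $h_\star/\sqrt\kappa\ge(t/(t+1))^t\ge1/\mathrm e$. Since $r+r\beta-1=1-2/\sqrt\kappa$, Theorem 2(a) gives the lower bound for $\kappa\ge4$. For $\kappa<4$ it is trivial.

### B. Proof of Lemma 1

Let $d_t$ be any solution of the recursion in (6), and put $v_t:=d_t-d_{t-1}$. Then

$$v_{t+1}+(1/r-1)d_{t+1}=\beta v_t.$$

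Multiply by $2v_{t+1}$, and use $2d_{t+1}v_{t+1}\ge d_{t+1}^2-d_t^2$ and $2\beta v_tv_{t+1}\le v_t^2+v_{t+1}^2$. It follows that $v_t^2+(1/r-1)d_t^2$ is nonincreasing. So every solution is bounded, and the solution that begins with $1,1,r$ satisfies $|d_t|\le1$.

The only possible limit of a solution is zero, so $h_t$ cannot increase forever. Let $j\ge1$ be the first index with $h_{j+1}\le h_j$, and put $\tau_\star:=r\beta h_{j-1}/h_j\le r\beta$. Then

$$h_{j+1}/h_j=r+r\beta-\tau_\star\in[r,1].$$

This gives $\tau_\star\ge r+r\beta-1$. It also shows that $(h_j,h_{j+1})/h_j$ is a convex combination of $(1,1)$ and $(1,r)$. Both pairs generate solutions bounded by one, so $h_j=h_\star$.

Finally, let $\bar x^{i+1}:=h_ix^2-r\beta h_{i-1}x^1$ for $1\le i\le j$. These points lie in $\mathcal K$, because $0\le h_{i-1}\le h_i$. We claim that they are the iterates. This is clear for $i=1$. If it holds for all indices below some $i\ge2$, then (6) gives $y^{i-1}=\bar x^{i+1}/r\in\mathcal K$. The gradient step maps this point to $\bar x^{i+1}$, which minimizes $g$ and is therefore fixed by the proximal map. Taking $i=j$ completes the proof.

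### C. Proof of Theorem 2(b) and 2(c)

In both parts $r\to1$, and hence $\tau_\star\to1$.

*Part (b).* Since $\theta>2/3$, we can choose $c<1$ in (8) with $\theta(5+4c^2)>6$. Let $e_1:=(1,0)$, $d:=(1-\theta s^2,\theta sc)$, and

$$P:=e_1e_1^T(I-\theta\nu\nu^T)=e_1d^T.$$

Direct calculation gives

$$N:=PP^T+(2P-I)(2P-I)^T=\begin{bmatrix}2-\theta(6-5\theta)s^2&-2\theta sc\\-2\theta sc&1\end{bmatrix}$$

and $\det(2I-N)=\theta s^2(6-5\theta-4\theta c^2)<0$. So the largest eigenvalue $\Lambda$ of $N$ exceeds $2$. The off-diagonal entry is negative, so $\Lambda$ has a unit eigenvector $\eta$ with $\eta_1>0>\eta_2$. Choose

$$x^0:=-P^T\eta,\qquad x^1:=(2P-I)^T\eta,\qquad y:=2x^1-x^0=5\eta_1d-2\eta.$$

Then $\|x^0\|^2+\|x^1\|^2=\Lambda$ and $Py-x^1=N\eta=\Lambda\eta$. Moreover,

$$\begin{aligned}\nu^Ty&=(5\theta-3)s\eta_1-2c\eta_2>0,\\ \big((I-\theta\nu\nu^T)y\big)_2&=(8-5\theta)\theta sc\,\eta_1-2(1-\theta c^2)\eta_2>0,\\ (Py)_1&=(2d_1-1+\Lambda)\eta_1>0.\end{aligned}$$

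Since $y^0\to y$, these inequalities show that $x^2\to Py$ and that $x^2$ eventually lies on the positive first axis. Also, $x^2-x^1$ tends to $\Lambda\eta$, an interior point of $\mathcal K$. By convexity, eventually $x^2-\tau x^1\in\mathcal K$ for all $\tau\in[0,1]$. Lemma 1 and $H\le\sqrt2h_\star$ give $\liminf J_{\rm c}/H\ge\sqrt{\Lambda/2}>1$.

*Part (c).* On $\mathbb R$, take $g=0$, $f(x)=\frac m2x^2+\frac{L-m}2(\max\{0,x\})^2$, and $\mathcal K=(-\infty,0]$. Let $x^0=1-\theta$ and $x^1=2\theta-1$. The squared initial error is $\Lambda:=5\theta^2-6\theta+2>2$.

We have $y^0>0$, so the next iterate is $(1-\alpha L)y^0$. It tends to $(1-\theta)(5\theta-3)=x^1-\Lambda<0$. Since $x^1>0$, Lemma 1 eventually applies, and it gives $\liminf J_{\rm s}/H\ge\sqrt{\Lambda/2}$.

### D. Proof of Lemma 2

Let $\omega:=\frac12\|\cdot\|^2-\alpha f$. This function is $(1-\alpha L)$-strongly convex and $r$-smooth, and it attains its minimum value zero at the origin. The step in (i) is equivalent to $\nabla\omega(y)-x\in\alpha\,\partial g(x)$.

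*General case.* Define

$$G(z):=\frac\gamma r\Big(\alpha g(z)+\frac12\|z\|^2\Big),\qquad W(z):=\frac{\gamma^2}r\,\omega(z/\gamma),\qquad\phi_\gamma:=G-W. \tag{15}$$

The function $G$ is $1$-strongly convex. The function $W$ is $1$-smooth and $(1-\alpha L)$-strongly convex. Also $0\le W\le\frac12\|\cdot\|^2\le G$. Hence $\phi_\gamma$ is convex, nonnegative, and zero at the origin.

Put $p:=\gamma y$ and $w:=\nabla W(p)=(\gamma/r)\nabla\omega(y)$. Then $w\in\partial G(x)$, and

$$\begin{aligned}G(x)-G(z)&\le w^T(x-z)-\tfrac12\|x-z\|^2,\\ W(z)-W(p)&\le w^T(z-p)+\tfrac12\|p-z\|^2,\\ W(p)-W(x)&\le w^T(p-x)-\tfrac{1-\alpha L}2\|p-x\|^2.\end{aligned}$$

Adding these inequalities and using $p=x+u$ gives (i) with $M=I$ and $\varepsilon=\alpha L$. Property (ii) holds because $\gamma\,\omega(z/\gamma)$ is nonincreasing in $\gamma$ when $\omega$ is convex and $\omega(0)=0$. Property (iii) follows from $\phi_\gamma\ge0$.

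*Quadratic $f$.* Let $f(z)=\frac12z^TQz$, keep (15), and take $M:=(I-\alpha Q)/r$. Then $0\preceq M\preceq I$ and $W(z)=\frac12|z|^2$. Therefore

$$Mu=w-\nabla W(x)\in\partial\phi_\gamma(x),$$

which is (i) with $\varepsilon=0$. Property (ii) is unchanged. Property (iii) follows from $|z|^2+2\phi_\gamma(z)=2G(z)\ge\|z\|^2$.

*The case $g=0$.* Take $M=I$ and $\phi_\gamma:=\gamma\,\omega^*-\frac12\|\cdot\|^2$. The conjugate $\omega^*$ is $(1/r)$-strongly convex, with minimum value zero at the origin. So $\phi_\gamma$ is convex and nonnegative, and (ii) and (iii) are immediate. Finally, $x=\nabla\omega(y)$ gives $y\in\partial\omega^*(x)$. Hence $u\in\partial\phi_\gamma(x)$, which is (i) with $\varepsilon=0$.

### E. Proof of Lemma 3

Suppose that $a_k>0$ and $0\le b_k\le\beta a_k$, as is true for $k=T$. Then $\gamma_k\in[r,1]$ and $b_k\le\gamma_k\beta a_k=b_{k-1}$. It follows that $a_{k-1}\ge\gamma_ka_k>0$ and $b_{k-1}\le\beta a_{k-1}$. Backward induction gives the stated bounds on $a_k$, $b_k$, and $\sigma_k$.

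As long as $\gamma_i=r$ for all $i>k$, comparison of (9) with (6) gives

$$(a_k,b_k)=(h_{T-k+1},\,r\beta h_{T-k}).$$

If all $\gamma_i$ equal $r$, this proves $a_1^2+b_1^2\le H(T)^2$. Otherwise, let $k$ be the largest index with $\gamma_k>r$. Then $(a_{k-1},b_{k-1})=(b_k/\beta,b_k)$. All remaining steps of (9) have $\gamma_i=1$ and leave this pair unchanged. Since $b_k/\beta\le a_k$, we obtain $a_1^2+b_1^2\le a_k^2+b_k^2\le H(T)^2$.

In both cases, for every $k\ge3$,

$$\gamma_{k-1}\ge\gamma_k,\qquad\gamma_{k-1}a_{k-1}\ge b_{k-1}/\beta=\gamma_ka_k. \tag{16}$$

The first identity in (10a) follows from the definition of $\sigma_k$. The second follows from (9), since

$$\xi_k+U_k=a_k\gamma_k\big((1+\beta)x^{k-1}-\beta x^{k-2}\big)-b_kx^{k-1}=\xi_{k-1}.$$

Lemma 2(i) with $z=0$, multiplied by $a_k^2$, is (10b). In particular, $\Phi_k$ is finite. For (10c), we take $z=(b_k/a_k)x^{k-1}$ instead. By convexity, Lemma 2(ii), and (16),

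$$a_k^2\phi_{\gamma_k}(z)\le a_kb_k\phi_{\gamma_k}(x^{k-1})\le\frac{\gamma_ka_k}{\gamma_{k-1}}\,b_k\,\phi_{\gamma_{k-1}}(x^{k-1})\le\sigma_k\Phi_{k-1}\le\Phi_{k-1}.$$

### F. Proof of Lemma 4

Inequalities (10b) and (10c) remain valid with $\varepsilon=1/4$, and we use this value. Since $\sigma_k\ell_{k-1}/\ell_k=\lambda_k$, equation (10a) implies

$$O_k=\lambda_k(O_{k-1}+U_k). \tag{17}$$

Next, $\delta_k\ell_k=\delta_{k-1}(\ell_k-1)=\sigma_k\delta_{k-1}\ell_{k-1}$. By (12) and induction, this is at most $1/2$ for all $k\ge2$. Equivalently,

$$\frac{\delta_{k-1}\lambda_k}{1-\lambda_k}\le\frac12. \tag{18}$$

In particular, $\lambda_2\le1/3$, and so $\delta_k\le1/3$ for $k\ge2$.

Fix $k\ge2$ and write $\delta=\delta_{k-1}$, $\lambda=\lambda_k$, and $U=U_k$. Multiply (10b) by $\delta/\ell_k=\delta-\delta_k$, multiply (10c) by $1-\delta$, and add. For $k=2$ the second weight is zero, so neither (10c) nor $\Phi_1$ is needed. Using $X_k/\ell_k=\xi_k+O_k$, we get

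$$2(1-\delta_k)\Phi_k-2(1-\delta)\Phi_{k-1}\le2\langle U,\xi_k\rangle+2\delta\langle U,O_k\rangle+\tfrac14(1-\delta\lambda)|U|^2.$$

Equation (10a) also gives

$$|\xi_k|^2-|\xi_{k-1}|^2=-2\langle U,\xi_k\rangle-|U|^2. \tag{19}$$

Let $K=1$ if $k=2$ and $K=3/4$ otherwise, so that $V_{k-1}$ contains the term $K\delta|O_{k-1}|^2$. With $D:=O_{k-1}+U$, the last two displays and (17) yield

$$\begin{aligned}V_k-V_{k-1}&\le-\tfrac14(3+\delta\lambda)|U|^2+2\delta\lambda\langle U,D\rangle+\tfrac34\delta\lambda^3|D|^2-K\delta|D-U|^2\\&\le\big(\delta R_K(\lambda)-\tfrac34\big)|U|^2.\end{aligned}$$

The second line follows by completing the square in $D$, with

$$R_K(\lambda):=\frac{(K+\lambda)^2}{K-\frac34\lambda^3}-K-\frac\lambda4.$$

We have $R_K(0)=0$. The function $R_K$ increases on $[0,1)$, because its first term has derivative at least $2$. It remains to check $\delta R_K(\lambda)\le3/4$ in three cases.

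*Case 1: $k=2$.* Here $\delta=1$ and $\lambda\le1/3$, and

$$R_1(1/3)=\frac{64}{35}-\frac{13}{12}=\frac{313}{420}<\frac34.$$

*Case 2: $k\ge3$ and $\lambda\ge3/5$.* By (18), $\delta\le(1-\lambda)/(2\lambda)$, and

$$\frac{1-\lambda}{2\lambda}\,R_{3/4}(\lambda)=\frac{21+16\lambda+9\lambda^2+3\lambda^3}{24(1+\lambda+\lambda^2)}\le\frac34. \tag{20}$$

The last inequality is equivalent to $3+3\lambda^3\le2\lambda+9\lambda^2$. It holds because $\lambda^3\le\lambda^2$ and $2\lambda+6\lambda^2\ge84/25>3$.

*Case 3: $k\ge3$ and $\lambda<3/5$.* Here $\delta R_{3/4}(\lambda)\le\frac13R_{3/4}(3/5)$. This is the left side of (20) at $\lambda=3/5$, so it is at most $3/4$.

Thus $V_k\le V_{k-1}$ for all $k\ge2$. Finally, $b_T=0$ gives $\sigma_T=0$, $\ell_T=1$, and $\delta_T=0$. Hence $V_T=E_T$.

### G. Proof of Lemma 5

Since $\varepsilon\le1$, adding (10c) and (19) gives $E_k\le E_{k-1}$ for $k\ge3$. It remains to bound $E_2$.

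Use (15) with $\gamma=\gamma_2$, and write

$$x:=x^2,\qquad p:=\gamma_2y^0,\qquad w:=\nabla W(p),\qquad z:=(b_2/a_2)x^1.$$

Then $E_2/a_2^2=\|x-z\|^2+2\phi_\gamma(x)$.

The functions $\hat G:=G-\frac12\|\cdot\|^2$ and $\hat W:=W^*-\frac12\|\cdot\|^2$ are convex, nonnegative, and zero at the origin. Moreover, $w-x\in\partial\hat G(x)$ and $p-w\in\partial\hat W(w)$. Therefore

$$0\le\hat G(x)\le(w-x)^Tx,\qquad0\le\hat W(w)\le(p-w)^Tw. \tag{21}$$

Let $\zeta:=13/22$. Fenchel's inequality $W(x)\ge\zeta w^Tx-W^*(\zeta w)$ and the convexity of $\hat W$ give

$$2\phi_\gamma(x)=2\hat G(x)+\|x\|^2-2W(x)\le2\hat G(x)+\|x-\zeta w\|^2+2\zeta\hat W(w).$$

By (21), for any $\mu\ge\zeta$,

$$E_2/a_2^2\le\|x-z\|^2+\|x-\zeta w\|^2+\tfrac{27}{11}(w-x)^Tx+2\mu(p-w)^Tw.$$

The terms that contain $x$ satisfy

$$-\tfrac5{11}\|x\|^2+2x^T\big(\tfrac7{11}w-z\big)\le\tfrac{11}5\big\|\tfrac7{11}w-z\big\|^2.$$

With $S:=\zeta^2+49/55=3001/2420<1.241$, we obtain

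$$E_2/a_2^2\le\tfrac{16}5\|z\|^2+\big(2\mu p-\tfrac{14}5z\big)^Tw+(S-2\mu)\|w\|^2. \tag{22}$$

To compare this bound with $V_1$, define

$$\chi:=2\sigma_2\ell_1,\qquad v:=\frac{X_1}{2\ell_1a_2},\qquad d:=\frac{\xi_1}{a_2}-v.$$

By (12), $\chi\in[0,1]$. We have $\xi_1=a_2(v+d)$ and $O_1=a_2(v-d)$, and (10a) gives $\xi_1=a_2(p-z)$. Hence

$$V_1=2a_2^2\big(\|v\|^2+\|d\|^2\big),\qquad z=\chi v,\qquad p=d+(1+\chi)v.$$

Choose $\mu:=7/(5(1+\chi))\in[7/10,7/5]$, so that $\mu\ge\zeta$. Then

$$2\mu p-\tfrac{14}5z=2\mu\big(d+(1-\chi^2)v\big).$$

In (22), apply the inequality $2\mu\,q^Tw\le\frac{16}5\|q\|^2+\frac5{16}\mu^2\|w\|^2$ with $q=d$ and with $q=v$. Using $\mu\chi=7/5-\mu$, we find

$$E_2/a_2^2\le\tfrac{16}5\big(\|v\|^2+\|d\|^2\big)+\Big[S-2\mu+\tfrac5{16}\big(2\mu^2-(\tfrac75-\mu)^2\big)\Big]\|w\|^2.$$

The expression in square brackets is convex in $\mu$. It equals $S-1.246875<0$ at $\mu=7/10$ and $S-1.575<0$ at $\mu=7/5$. It is therefore negative on the whole interval, and $E_2\le\frac85V_1$.
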